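\documentclass{amsart}
\usepackage{amssymb,amsfonts}

\newcommand{\p}{{\bf p}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ins}{\operatorname{ins}}
\newcommand{\del}{\operatorname{del}}
\newcommand{\Hom}{\operatorname{Hom}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scenario}[theorem]{Scenario}
\numberwithin{equation}{section}

\begin{document}

\title[Voting on Cyclic Orders of Any Size]{Voting on Cyclic Orders of Any Size, Effective Spaces, and Golomb Rulers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $n$ people are to sit at a round table, and that the seating is put to a vote. A points-based rule lets each ballot award points to each cyclic order; it is neutral if the points do not depend on anyone's name. Crisman, Holleran, Martin, and Noonan described all such rules for $n=4$ when a ballot names a person and two neighbors (a ROLO ballot), and for $n=4,5$ when a ballot is one cyclic order.

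We treat both ballots for every $n\geq4$. For ROLO ballots, the kernel, effective space, and scaling factors of any such rule come from at most six explicit matrices of size at most three. When ballots are cyclic orders, we give a basis that puts every such rule in block form, and a canonical orthogonal decomposition that classifies the rules compatible with adding and removing people.

We also consider ballots that list $k\geq2$ people in order. Every neutral points-based rule ignores one particular space of profiles, and we prove that some such rule ignores nothing else exactly when $n\geq k^2-k+2$. The rule giving one point for a fixed pattern of seats has this property exactly when the pattern is a modular Golomb ruler but not a perfect difference set.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Small tables and large tables}

One good way to understand a voting rule is to ask which parts of a profile it uses and which it discards. This is the viewpoint of Saari's decompositions \cite{Saari}, which were recast in terms of representations of the symmetric group in \cite{DEMO}.

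Crisman, Holleran, Martin, and Noonan \cite{CHMN} brought it to elections whose outcome is a cyclic order. Their central theorem \cite[\S4.3]{CHMN} gives the effective space and scaling factors of every neutral points-based rule on ROLO ballots for $n=4$. They also describe the rules whose ballot is a single cyclic order for $n=4$ and $n=5$. Larger tables are left open, and we know of no later work that characterizes these rules for them.

Some relevant algebra is known. Kra\'skiewicz and Weyman \cite{KW} found the multiplicity of each irreducible in the outcome space, and Swanson \cite{Swanson} determined when it is zero and estimated its size. For \emph{linear} orders, the operators that delete and reinsert items have been analyzed in \cite{RSW,DS,Laf,BCGS}. We will say where we use these ideas.

\subsection{Two scenarios}

\begin{scenario}\label{scen:poker}
As in \cite{CHMN}, spectators vote on the seating at a poker table by naming a player and two neighbors. With four players, every neutral points-based rule discards at least $18$ of the $24$ dimensions of profile space. Must most of the information be lost at a table of nine? What if each ballot names five players?
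\end{scenario}

\begin{scenario}\label{scen:dinner}
Each member of a family proposes a complete seating for a dinner, and then one guest cancels. Which rules give scores for the smaller table that agree with those already computed?
\end{scenario}

\subsection{Rules and results}

Label both players and seats by $[n]=\{1,\dots,n\}$, read modulo $n$. A permutation $g\in S_n$ puts player $g(t)$ in seat $t$. If $C$ is the group generated by $t\mapsto t+1$, the set of \emph{cyclic orders} is $CO_n=S_n/C$. For a finite set $B$ we write $\Q B$ for the rational functions on $B$, with the usual inner product. A star denotes an adjoint.

\begin{definition}[see \cite{CHMN}]
A \emph{ballot set} is a finite $S_n$-set $B$, and a \emph{profile} is a vector $\p\in\Q B$. A \emph{neutral points-based rule} is given by a function $s:B\times CO_n\to\Q$ with $s(\sigma b,\sigma h)=s(b,h)$ for all $\sigma\in S_n$. It elects the orders $h$ maximizing $(M\p)[h]=\sum_b\p[b]s(b,h)$.

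We identify the rule with its matrix $M$, and from now on \emph{rule} always means neutral points-based rule. Its \emph{effective space} is $(\ker M)^\perp$. Its \emph{scaling factors} are the nonzero eigenvalues of $M^*M$, or equivalently of $MM^*$.
\end{definition}

The \emph{weighting vector} $w[b]=s(b,C)$ is fixed by $C$, and
\begin{equation}\label{eq:score}
(M\p)[gC]=\langle\p,gw\rangle .
\end{equation}
Conversely, each $C$-fixed $w\in\Q B$ defines a rule by this formula.

\begin{definition}
Let $B_k$ be the set of ordered $k$-tuples of distinct players, so that $B_3$ is the set of ROLO ballots. The \emph{popularity space} $P\subseteq\Q B_k$ consists of the profiles $\p[b]=u_1(b_1)+\dots+u_k(b_k)$, where each $u_i:[n]\to\Q$ has sum zero. A rule on $B_k$ is \emph{full} if its kernel is exactly $P$.

For $x\in B_k$, the \emph{pattern rule} of $x$ awards one point if $b_1,\dots,b_k$ occupy seats $x_1+t,\dots,x_k+t$ for some $t$, and no points otherwise.
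\end{definition}

We will see that $P$ is always in the kernel, so a full rule discards as little as neutrality could ever allow.

\begin{main}
Let $n\geq4$.
\begin{enumerate}
\item The kernel, effective space, image, and scaling factors of every rule on ROLO ballots are given by the table in Theorem \ref{thm:rolo}, whose blocks have size at most three.
\item For $2\leq k\leq n$, a full rule on $B_k$ exists if and only if $n\geq k^2-k+2$. In that range, the pattern rule of $x$ is full if and only if the differences $x_i-x_l$, $i\neq l$, are distinct modulo $n$.
\item The space $\Q CO_n$ has the canonical orthogonal decomposition of Theorem \ref{thm:decomp}. Sequences of rules on the ballot sets $CO_n$ that commute with deleting and inserting a player act on its summands by arbitrary matrices that do not depend on $n$.
\end{enumerate}
\end{main}

The paper is arranged as follows.
\begin{itemize}
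\item Section \ref{sec:pairs} treats pairs of players by elementary means.
\item Section \ref{sec:rep} collects the representation theory we need.
\item Section \ref{sec:ballots} proves parts (1) and (2), which answer Scenario \ref{scen:poker}.
\item Section \ref{sec:co} puts every rule with ballot set $CO_n$ in block form, and proves part (3), which answers Scenario \ref{scen:dinner}.
\end{itemize}

\section{Single players and pairs}\label{sec:pairs}

We assume $n\geq4$ until Section \ref{sec:co}. No seat at a round table is special, and this has an immediate consequence.

\begin{prop}\label{prop:pop}
Every rule on $B_k$ has $P$ in its kernel.
\end{prop}
\begin{proof}
Since $C$ is transitive, the sum of $w$ over the ballots with $b_i=a$ does not depend on $a$. So $w$ is orthogonal to $P$, and so is each $gw$. Now use \eqref{eq:score}.
\end{proof}

In $\Q B_2$, the orthogonal complement of $\Q\one\oplus P$ consists of the functions with all row and column sums zero. It splits into a symmetric part $H^+$ and an antisymmetric part $H^-$. For $d\not\equiv0$, let $\delta_d$ be the indicator of the pairs $(t,t+d)$. Its projections to $H^\pm$ are
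$$\delta_d^+=\tfrac12(\delta_d+\delta_{-d})-\tfrac1{n-1}\one,\qquad \delta_d^-=\tfrac12(\delta_d-\delta_{-d}).$$

\begin{lemma}\label{lem:pairs}
The $C$-fixed subspaces of $H^+$ and $H^-$ have dimensions $\lfloor n/2\rfloor-1$ and $\lfloor(n-1)/2\rfloor$. For nonzero residues $d_1,\dots,d_L$, the vectors $\delta^-_{d_i}$ are independent exactly when the $2L$ residues $\pm d_i$ are distinct. If these residues are distinct and $2L<n-1$, the $\delta^+_{d_i}$ are independent too.
\end{lemma}
\begin{proof}
A $C$-fixed function is a function of the difference $d$. It lies in $H^-$ when it is odd, and in $H^+$ when it is even with sum zero. This gives the first two claims. For the last, suppose $\sum c_i\delta^+_{d_i}=0$. Evaluating at a difference other than the $\pm d_i$ gives $\sum c_i=0$, and evaluating at $d_i$ then gives $c_i=0$.
\end{proof}

\section{Representation theory}\label{sec:rep}

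Background for this section may be found in \cite{Sagan} and \cite[Chapter 7]{Stanley}. For $\lambda\vdash n$, let $S^\lambda$ be the Specht module over $\Q$, with an invariant inner product, and let $f^\lambda=\dim S^\lambda$. The \emph{$\lambda$-part} of a module is its $S^\lambda$-isotypic component. Let $a_\lambda$ be the dimension of the $C$-fixed subspace $(S^\lambda)^C$. By Frobenius reciprocity, this is the multiplicity of $S^\lambda$ in $\Q CO_n$.

Fix a ballot set $B$, a rule with weighting vector $w$, and a partition $\lambda$. Choose maps $\iota_1,\dots,\iota_q$ spanning $\Hom_{S_n}(S^\lambda,\Q B)$, and write $\iota_\alpha=\sum\alpha_i\iota_i$ for $\alpha\in\Q^q$. By Schur's Lemma, $\iota_i^*\iota_l$ is a scalar $\Gamma_{il}$. Put
\begin{equation}\label{eq:block}
r_i=\iota_i^*w,\qquad G_{il}=\langle r_i,r_l\rangle,\qquad A=\frac{(n-1)!}{f^\lambda}\,\Gamma^\dagger G,
\end{equation}
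where $\Gamma^\dagger$ is the Moore--Penrose inverse. The span $R_\lambda\subseteq(S^\lambda)^C$ of the $r_i$ is the set of all $\psi(w)$ with $\psi\in\Hom_{S_n}(\Q B,S^\lambda)$. The following is a standard use of Schur orthogonality.

\begin{prop}\label{prop:blocks}
With this notation:
\begin{enumerate}
\item The $\lambda$-part of the image of $M$ is spanned by the functions $gC\mapsto\langle v,gr\rangle$, with $v\in S^\lambda$ and $r\in R_\lambda$.
\item We have $M^*M\iota_\alpha=\iota_{A\alpha}$. So the scaling factors on the $\lambda$-part are the nonzero eigenvalues of $A$, each repeated $f^\lambda$ times.
\item The $\lambda$-part of the kernel is the sum of the $\iota_\alpha S^\lambda$ with $G\alpha=0$. That of the effective space is the sum of the $\iota_\alpha S^\lambda$ with $\alpha$ a column of $A$, and it has multiplicity $\dim R_\lambda$.
\item An invariant subspace of $\Q B$ is the effective space of some rule if and only if it contains each $S^\lambda$ at most $a_\lambda$ times.
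\end{enumerate}
\end{prop}
\begin{proof}
By \eqref{eq:score}, $(M\iota_\alpha v)[gC]=\langle v,g\sum\alpha_ir_i\rangle$, which gives (1). Schur orthogonality gives $\iota_i^*M^*M\iota_l=\frac{(n-1)!}{f^\lambda}G_{il}$. Now $M^*M\iota_\alpha=\iota_\beta$ for some $\beta$, and hence $\Gamma\beta=\frac{(n-1)!}{f^\lambda}G\alpha$. Since $\iota_\gamma=0$ exactly when $\Gamma\gamma=0$, we may take $\beta=A\alpha$. This is (2).

Every submodule of the $\lambda$-part is a sum of spaces $\iota_\alpha S^\lambda$. We have $M\iota_\alpha=0$ exactly when $\sum\alpha_ir_i=0$, that is, when $G\alpha=0$. The effective space is the image of $M^*M$, so (3) follows.

For (4), an effective space embeds in $\Q CO_n$. Conversely, an invariant subspace obeying the bounds has such an embedding, and we compose it with orthogonal projection onto the subspace.
\end{proof}

Call $n-\lambda_1$ the \emph{level} of $\lambda$. By Young's rule, the multiplicity of $S^\lambda$ in $\Q B_k$ is the number of standard tableaux of skew shape $\lambda/(n-k)$. So only levels $j\leq k$ occur, and for $n\geq2k$ and $\mu\vdash j\leq k$,
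\begin{equation}\label{eq:mult}
S^{(n-j,\mu)}\text{ has multiplicity }\binom kj f^\mu\text{ in }\Q B_k .
\end{equation}
The level one part is $P$. Let $H_j$ be the level $j$ part of $\Q B_j$. The group $S_j$ acts on $B_j$ by permuting coordinates, and Pieri's rule gives an isomorphism of $S_n\times S_j$-modules
\begin{equation}\label{eq:top}
H_j\simeq\bigoplus_{\mu\vdash j,\ \mu_1\leq n-j}S^{(n-j,\mu)}\otimes S^\mu .
\end{equation}
For example, $H^+\simeq S^{(n-2,2)}$ and $H^-\simeq S^{(n-2,1,1)}$.

\section{Short ballots for every $n$}\label{sec:ballots}

\subsection{All the ROLO rules}

Write a ROLO ballot as $(b_1,b_2,b_3)$, with the chosen player in the middle. A rule is then a free choice of $(n-1)(n-2)$ weights $\omega(d,e)=w[(t,t+d,t+e)]$, for distinct nonzero residues $d,e$. Let $\bar\omega$ be their mean.

For a function $u$ on pairs, put
$$\iota_1u[b]=u(b_2,b_3),\qquad\iota_2u[b]=u(b_3,b_1),\qquad\iota_3u[b]=u(b_1,b_2).$$
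With sums over all $(d,e)$, define
$$r_1^\pm=\sum\omega(d,e)\delta^\pm_{e-d},\qquad r_2^\pm=\sum\omega(d,e)\delta^\pm_{-e},\qquad r_3^\pm=\sum\omega(d,e)\delta^\pm_{d}.$$
Let $I$ and $J$ be the $3\times3$ identity and all-ones matrices. Set $\Gamma_+=(n-1)I-J$ and $\Gamma_-=(n-3)I+J$, so that
$$\Gamma_+^\dagger=\tfrac1{n-1}\bigl(I+\tfrac1{n-4}J\bigr),\qquad\Gamma_-^\dagger=\tfrac1{n-3}\bigl(I-\tfrac1nJ\bigr),$$
except that $\Gamma_+^\dagger=\frac13(I-\frac13J)$ when $n=4$. The part of $w$ not accounted for by pairs is
$$z=w-\bar\omega\one-\sum_\pm\sum_{i,l}(\Gamma_\pm^\dagger)_{il}\,\iota_ir_l^\pm .$$
Finally, let $\rho u[b]=u[(b_2,b_3,b_1)]$ and $\tau u[b]=u[(b_3,b_2,b_1)]$, and put
$$\pi=\tfrac13(1+\rho+\rho^2),\quad\theta=\rho-\rho^2,\quad\pi_\pm=\tfrac12(1\pm\tau)\pi,\quad\pi_0=\tfrac12(1+\tau)(1-\pi).$$

\begin{theorem}\label{thm:rolo}
Let $n\geq4$. A rule on ROLO ballots is zero on $P$. On the rest of $\Q B_3$ it is described by \eqref{eq:block} and Proposition \ref{prop:blocks} with the following data, omitting rows in which $\lambda$ is not a partition.
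$$\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c|c}
\lambda&f^\lambda&\text{copy of }S^\lambda&\text{maps}&\Gamma&r_i\\ \hline
(n)&1&\Q\one&\mathrm{id}&1&\bar\omega\one\\
(n-2,2)&\frac{n(n-3)}2&H^+&\iota_1,\iota_2,\iota_3&\Gamma_+&r_1^+,r_2^+,r_3^+\\
(n-2,1,1)&\binom{n-1}2&H^-&\iota_1,\iota_2,\iota_3&\Gamma_-&r_1^-,r_2^-,r_3^-\\
(n-3,3)&\frac{n(n-1)(n-5)}6&\pi_+H_3&\mathrm{id}&1&\pi_+z\\
(n-3,2,1)&\frac{n(n-2)(n-4)}3&\pi_0H_3&\mathrm{id},\theta&\mathrm{diag}(1,3)&\pi_0z,\,-\pi_0\theta z\\
(n-3,1^3)&\binom{n-1}3&\pi_-H_3&\mathrm{id}&1&\pi_-z
\end{array}$$
\end{theorem}
\begin{proof}
The table lists all partitions of levels $0$, $2$, and $3$, and the first row is clear. For $u,v\in H^\pm$ we have $\langle\iota_iu,\iota_iv\rangle=(n-2)\langle u,v\rangle$. Since row sums vanish,
$$\langle\iota_1u,\iota_2v\rangle=\sum_bu(b_2,b_3)v(b_3,b_1)=-\sum_{b_2\neq b_3}u(b_2,b_3)v(b_3,b_2)=\mp\langle u,v\rangle .$$
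The other pairs of maps behave the same way by cyclic symmetry, so $\Gamma=\Gamma_\pm$. These matrices have rank three, except that $\Gamma_+$ has rank two when $n=4$. Those are the multiplicities given by Young's rule, so the maps span. To apply $\iota_i^*$ to $w$, we sum over the $i$th coordinate and project to $H^\pm$. This gives $r_i^\pm$.

It follows that the double sum defining $z$ is the orthogonal projection of $w$ to level two. Since $w\perp P$, the vector $z$ is the projection of $w$ to $H_3$.

The operators $\pi_+$, $\pi_0$, $\pi_-$ are orthogonal projections coming from $\Q S_3$. They have rank one on $S^{(3)}$, $S^{(2,1)}$, $S^{(1^3)}$ respectively, and each vanishes on the other two. By \eqref{eq:top}, their images in $H_3$ are the stated irreducibles, whose multiplicities in $H_3$ are $1$, $2$, $1$. Lastly, $\theta^*=-\theta$, $\tau\theta=-\theta\tau$, and $\theta^*\theta=3(1-\pi)$. Thus $\theta$ carries $\pi_0H_3$ to an orthogonal copy and triples squared lengths. This gives the remaining entries.
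\end{proof}

\begin{example}
The rule ROLO($x$,1) of \cite{CHMN} gives $x$ points when both requested adjacencies hold, and one point when just one does. Its weighting vector is $\iota_1\delta_1+\iota_3\delta_1$ plus $x-2$ times the indicator of the triples $(t,t+1,t+2)$. Hence
$$r_1^\pm=r_3^\pm=(n-4+x\mp1)\delta_1^\pm,\qquad r_2^\pm=\mp2\delta_1^\pm\pm(x-2)\delta_2^\pm .$$
Also $\|\delta_1^-\|^2=\frac n2$ and $\|\delta_1^+\|^2=\frac{n(n-3)}{2(n-1)}$. When $n=4$ we have $\delta_2^-=0$, and the $S^{(2,1,1)}$ block has the one nonzero eigenvalue $4x^2+8$, as found in \cite{CHMN}.

When $x=2$ and $n$ is arbitrary, $z=0$ and each level two block has rank one. The scaling factors are $2(n-3)(n-2)!$ for $S^{(n-2,2)}$ and $2n(n-1)!/(n-2)$ for $S^{(n-2,1,1)}$. So ROLO(2,1) uses only $(n-1)(n-2)$ of the $n(n-1)(n-2)$ dimensions of profile space.
\end{example}

\subsection{How much must be discarded}

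Other rules can do much better, and we can say exactly when, for ballots of any length.

\begin{theorem}\label{thm:threshold}
Let $n\geq4$ and $2\leq k\leq n$. There is a full rule on $B_k$ if and only if $n\geq k^2-k+2$. In that case, the kernels of rules on $B_k$ are precisely the invariant subspaces containing $P$.
\end{theorem}

\begin{cor}
For $n\geq8$, the smallest kernel of a ROLO rule has dimension $3(n-1)$. For $4\leq n\leq7$, every kernel has dimension greater than $3(n-1)$.
\end{cor}

We need a lower bound on $a_\lambda$ that is effective at small levels.\footnote{The estimate $|a_\lambda/f^\lambda-1/n|\leq2n^{3/2}/\sqrt{f^\lambda}$ of \cite{Swanson} gives no positive lower bound unless $f^\lambda>4n^5$.} We get one from alternating sums of the kind used for integral designs in \cite{GJ}.

Given $2j$ distinct points $y_1,y_1',\dots,y_j,y_j'$, a \emph{corner} is a tuple whose $i$th entry is $y_i$ or $y_i'$ for each $i$. The \emph{cube vector} in $\Q B_j$ has value $(-1)^m$ at a corner with $m$ primed entries, and is zero elsewhere. It changes sign under each of $j$ disjoint transpositions. By Pieri's rule its components therefore have $\lambda_1\leq n-j$, so it lies in $H_j$.

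\begin{lemma}\label{lem:cube}
Let $n\geq 2j$, and let $\mathcal Y$ be a family of $N$ sets of $j$ seats whose $nN$ translates are all distinct. Let $U\subseteq\Q B_j$ be the space of $C$-fixed functions supported on orderings of these translates. Suppose that no nonzero $u\in U$ is orthogonal to every cube vector. Then for each $\mu\vdash j$, the vectors $\psi(u)$, with $u\in U$ and $\psi\in\Hom_{S_n}(\Q B_j,S^{(n-j,\mu)})$, span a space of dimension $Nf^\mu$. In particular, $a_{(n-j,\mu)}\geq Nf^\mu$.
\end{lemma}
\begin{proof}
The tuples in question form $Nj!$ orbits under $C$, and $S_j$ permutes these orbits freely. So $U$ is a sum of $N$ regular representations of $S_j$. By hypothesis, projection to $H_j$ is injective on $U$, and it commutes with $S_j$ and $C$. In terms of \eqref{eq:top}, its image is therefore $\bigoplus_\mu Q_\mu\otimes S^\mu$, where $Q_\mu$ is a space of $C$-fixed vectors of dimension $Nf^\mu$. The span in the statement is $Q_\mu$.
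\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Put $L=\binom k2$, so that the condition reads $n\geq2L+2$. By Proposition \ref{prop:blocks}(4), a full rule exists exactly when every $S^\lambda$ with $\lambda\neq(n-1,1)$ occurs in $\Q B_k$ at most $a_\lambda$ times. The statement about kernels then follows from the same proposition.

The multiplicity of $S^{(n-2,2)}$ is $L$ if $k\leq n-2$, and $n(n-3)/2$ otherwise. By Lemma \ref{lem:pairs}, a full rule requires it to be at most $\lfloor n/2\rfloor-1$. This excludes the second case and forces $n\geq2L+2$.

Now assume $n\geq2L+2$. Then $n\geq2k$, so \eqref{eq:mult} applies. Level zero is trivial, and Lemma \ref{lem:pairs} handles level two. Fix $3\leq j\leq k$, and let $\mathcal Y$ consist of the sets of integers
$$0=y_1<y_2<\dots<y_j\leq L,\qquad y_{i+1}-y_i\geq2\ \text{ for }2\leq i<j .$$
There are $N=\binom{L-j+2}{j-1}$ of them. Around the table, each has exactly one gap longer than $L$, namely the one from $y_j$ to $y_1$. So all translates are distinct.

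Let $0\neq u\in U$. Among the sets in $\mathcal Y$ on some ordering of which $u$ is nonzero, choose one with the largest sum $\sum y_i$. After permuting coordinates, we may suppose $u[y]\neq0$, where $y=(y_1,\dots,y_j)$. Put $y_1'=-1$, and $y_i'=y_i+1$ for $i\geq2$. The $2j$ points are distinct modulo $n$, since $n\geq L+3$.

Any corner $c$ is an increasing sequence with
$$c_2-c_1\leq y_2+2\leq L,\qquad c_{i+1}-c_i\leq y_{i+1}+1-y_i\leq L\quad(i\geq2).$$
So if its underlying set is a translate of a member of $\mathcal Y$, the long gap must run from $c_j$ to $c_1$, and that member is $\{c_i-c_1\}$. But $c_i-c_1\geq y_i$ for all $i$, with equality throughout only when $c=y$. By our choice of $y$, the function $u$ vanishes at every other corner. Its inner product with the cube vector is thus $u[y]\neq0$, and Lemma \ref{lem:cube} gives $a_{(n-j,\mu)}\geq Nf^\mu$.

It remains to check that $N\geq\binom kj$. Send a subset $t_1<\dots<t_j$ of $[k]$ to the set of $j-1$ pairs $\{t_1,t_i\}$, $i\geq2$. This map is injective. It never uses a pair drawn from the largest $j-1$ elements of $[k]$, and there are $\binom{j-1}2\geq j-2$ such pairs. So at most $L-j+2$ pairs are ever used, and the inequality follows.
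\end{proof}

\subsection{Rules that discard nothing else}

A full rule can be very simple. A set $\{x_1,\dots,x_k\}$ is a \emph{modular Golomb ruler} if its $k(k-1)$ differences are distinct modulo $n$; see, for instance, \cite{BS}. It is a \emph{perfect difference set} if moreover $n=k^2-k+1$, so that every nonzero residue is a difference.

\begin{theorem}\label{thm:golomb}
Let $n\geq4$ and $2\leq k\leq n$. The pattern rule of $x\in B_k$ is full if and only if $X=\{x_1,\dots,x_k\}$ is a modular Golomb ruler that is not a perfect difference set.
\end{theorem}
\begin{proof}
Both conditions imply $n\geq k^2-k+2$, so assume this. By Proposition \ref{prop:blocks} and \eqref{eq:mult}, the rule is full exactly when $\dim R_{(n-j,\mu)}=\binom kjf^\mu$ for all $\mu\vdash j\leq k$ with $j\neq1$. This holds for $j=0$, since $w$ has positive sum.

A homomorphism $H^\pm\to\Q B_k$ is determined by evaluation at $(1,\dots,k)$, which is a functional invariant under permutations of the other players. Such a functional is a combination of sums over orbits of pairs. As row and column sums vanish, it is a combination of the values $u(i,l)$ with $i<l\leq k$. So the maps $u\mapsto(b\mapsto u(b_i,b_l))$ span, and the two spaces $R_\lambda$ of level two are spanned by the $\delta^+_{x_l-x_i}$ and by the $\delta^-_{x_l-x_i}$, for $i<l$. By Lemma \ref{lem:pairs}, both have dimension $\binom k2$ exactly when $X$ is a modular Golomb ruler.

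Suppose that it is, and let $3\leq j\leq k$. Call the translates of $X$ \emph{lines}. Two distinct points lie in $X+t$ for at most one $t$. Hence the family $\mathcal Y$ of $j$-subsets of $X$ has distinct translates. The space $U$ of Lemma \ref{lem:cube} is spanned by the images of $w$ under the homomorphisms $\Q B_k\to\Q B_j$ that keep $j$ coordinates in some order. It therefore suffices to verify the hypothesis of that lemma. We do so by finding, for any distinct $y_1,\dots,y_j\in X$, a cube in which $y$ is the only corner contained in a line.
\begin{itemize}
\item Choose $y_1'\neq y_2$ on no line through $y_2$. This is possible since some nonzero residue is not a difference. In particular, $y_1'\notin X$.
\item Choose $y_2'$ outside $X\cup\{y_1'\}$ and off any line through $y_1',y_3$. This excludes at most $2k-1<n$ points.
\item Choose $y_3'$ outside $X\cup\{y_1',y_2'\}$, off any line through $y_1,y_2'$, and off any line through $y_1',y_2'$. This excludes at most $3k-2$ points, and $3k-2<k^2-k+2$ since $k\geq3$.
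\item Choose the remaining $y_i'$ to be new points outside $X$, using $n\geq2k$.
\end{itemize}
A corner with at least two of its first three entries primed lies in no line, by these choices. Any other corner has two entries in $X$, so the only line that could contain it is $X$. This happens only for the corner $y$.
\end{proof}

\begin{example}
The pattern $(0,1,3)$ gives a full ROLO rule for every $n\geq8$. It fails at $n=7$, where its translates form the Fano plane. The natural pattern $(0,1,2)$ never gives a full rule.
\end{example}

\begin{remark}
Suppose $B$ is a transitive ballot set in which some ballot is fixed by every permutation that fixes $k\geq2$ given players. Then $B$ is a quotient of $B_k$, so $\Q B$ embeds in $\Q B_k$. For $n\geq k^2-k+2$, every invariant subspace of $\Q B$ containing the $(n-1,1)$-part is therefore the kernel of a rule.
\end{remark}

\section{The case of complete seatings}\label{sec:co}

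Now let $B=CO_n$, and allow any $n\geq1$.

\subsection{A basis}

We first deduce an explicit basis from a theorem of Ariki, Terasoma, and Yamada. The idea of evaluating at roots of unity goes back to Springer \cite{Springer}.

A \emph{descent} of a standard tableau $S$ is an entry $d$ such that $d+1$ is in a lower row, and $\operatorname{maj}S$ is the sum of the descents. For a box $\square$, let $i_S(\square)$ be the number of descents smaller than $S(\square)$. For a standard tableau $T$ of the same shape $\lambda$, the \emph{higher Specht polynomial} is
$$F_T^S=\sum_{\sigma',\sigma}\operatorname{sgn}(\sigma')\,\sigma'\sigma\prod_{\square}x_{T(\square)}^{i_S(\square)},$$
where $\sigma'$ and $\sigma$ run over the column and row groups of $T$. By \cite{ATY} (see also \cite{GR}), these $n!$ polynomials are a basis of $\Q[x_1,\dots,x_n]$ over the symmetric polynomials. Also, for each $S$, sending the polytabloid of $T$ to $F_T^S$ defines a homomorphism from $S^\lambda$. We regard $F_T^S$ as a function of $g\in S_n$ by setting $x_a=\zeta^{g^{-1}(a)}$, where $\zeta$ is a primitive $n$th root of unity.

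\begin{prop}\label{prop:basis}
The $F_T^S$ with $n\mid\operatorname{maj}S$ form a basis of the complex functions on $CO_n$. For every rule with ballot set $CO_n$ there are unique $a_\lambda\times a_\lambda$ complex matrices $M^\lambda$ such that
$$MF_T^S=\sum_{S'}M^\lambda_{S'S}F_T^{S'}\qquad\text{for all basis vectors }F^S_T\text{ of shape }\lambda .$$
If complex scores are allowed, every choice of these matrices occurs.
\end{prop}
\begin{proof}
The $n!$ evaluation points are distinct, so every function on them is a polynomial. Symmetric polynomials are constant on them. So the $n!$ functions $F_T^S$ span, and hence are a basis. Rotating the table by one seat multiplies $F_T^S$ by $\zeta^{-\deg F_T^S}$, and
$$\deg F_T^S=\sum_{d\text{ a descent}}(n-d)\equiv-\operatorname{maj}S\pmod n.$$
This identifies the rotation-invariant functions. Evaluation is $S_n$-equivariant, so the rest is Schur's Lemma.
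\end{proof}

The resulting count of $a_\lambda$ is the formula of \cite{KW}. To work over $\Q$, expand these functions in a rational basis of $\Q(\zeta)$. The coefficients give maps spanning $\Hom_{S_n}(S^\lambda,\Q CO_n)$, to which Proposition \ref{prop:blocks} applies.

\subsection{The decomposition}

This basis has no evident meaning for voters. We now sort the information in a profile by the number of players needed to see it. The method adapts the deletion and insertion calculus for linear orders in \cite{RSW,DS,BCGS}.

For a nonempty set $X$ of players, let $V_X$ be the space of rational functions on its cyclic orders, and let $V_\emptyset=0$. The map $\del_a:V_X\to V_{X\setminus a}$ removes $a$ from each ballot of a profile. Its adjoint $\ins_a$ sends an order to the sum of all ways of inserting $a$. For a set $Q$, we write $\del_Q$ and $\ins_Q$ for the composites, in which the order does not matter. Let
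$$K_X=\bigcap_{a\in X}\ker\del_a ,$$
the profiles on $X$ that cancel as soon as any player leaves. For $\mu\vdash j\geq1$, let $\kappa_\mu$ be the multiplicity of $S^\mu$ in $K_{[j]}$.

Form the orthogonal sum $\mathcal K=\bigoplus_{X\subseteq[n]}K_X$. Define $\Phi:\mathcal K\to\Q CO_n$ by $\Phi u=\ins_{[n]\setminus X}u$ for $u\in K_X$, so that $(\Phi u)[h]=u[h|_X]$. Let $\mathcal K_\mu$ be the sum of the $\mu$-parts of the $K_X$ with $|X|=|\mu|$. Let $\mathcal K_{\lambda,\mu}$ be its $\lambda$-part under $S_n$, and put $W_{\lambda,\mu}=\Phi\mathcal K_{\lambda,\mu}$.

\begin{definition}
Let $\lambda\vdash n$ and $\mu\vdash j\geq1$. The pair $(\lambda,\mu)$ is \emph{admissible} if $\lambda/\mu$ is a horizontal strip (possibly empty), and it is not the pair $((n-j,1^j),(1^j))$ with $j<n$. The \emph{content} $c(\square)$ of a box is its column number minus its row number.
\end{definition}

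\begin{theorem}\label{thm:decomp}
For every $n\geq1$ there is an orthogonal decomposition
$$\Q CO_n=\bigoplus_{(\lambda,\mu)\text{ admissible}}W_{\lambda,\mu},\qquad W_{\lambda,\mu}\simeq S^\lambda\otimes\Q^{\kappa_\mu}.$$
When $\lambda/\mu$ is a horizontal strip, $\Phi^*\Phi$ acts on $\mathcal K_{\lambda,\mu}$ as the scalar
$$\gamma_{\lambda,\mu}=\prod_{\square\in\lambda/\mu}\bigl(|\mu|+c(\square)\bigr).$$
\end{theorem}

In particular, $a_\lambda$ is the sum of $\kappa_\mu$ over admissible pairs $(\lambda,\mu)$. Since $(\lambda,\lambda)$ is admissible, this determines the $\kappa_\mu$ recursively.

\begin{example}\label{ex:small}
The spaces $K_{[1]},\dots,K_{[5]}$ are isomorphic to
$$S^{(1)},\qquad0,\qquad S^{(1^3)},\qquad S^{(2,2)},\qquad S^{(3,1,1)}\oplus S^{(1^5)}.$$
For $n=4$ we recover the three subspaces of \cite[Corollary 2.7]{CHMN}. For $n=5$, the twelve-dimensional $(3,1,1)$-part left unsplit in \cite[\S5]{CHMN} splits canonically. One copy records the orientations of triples, and the other cancels whenever a player is removed.
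\end{example}

\begin{proof}[Proof of Theorem \ref{thm:decomp}]
We have $V_X=K_X\oplus\sum_a\ins_aV_{X\setminus a}$, so $\Phi$ is onto by induction. We will compute $\Phi^*\Phi$.

For $a\in X$ and $b\notin X$, the following holds on $V_X$:
\begin{equation}\label{eq:comm}
\del_a\ins_b=\ins_b\del_a+(a\,b).
\end{equation}
Indeed, if $|X|\geq2$, the two gaps beside $a$ merge when $a$ leaves. So the order with $b$ in place of $a$ arises twice from $\del_a\ins_b$ and once from $\ins_b\del_a$, while all other terms agree. If $|X|=1$, both sides just rename $a$ as $b$.

For $u\in K_X$ and $Q$ disjoint from $X$, repeated use of \eqref{eq:comm} gives
$$\del_a\ins_Qu=\sum_{b\in Q}\ins_{Q\setminus b}\,(a\,b)u,$$
and each $(a\,b)u$ lies in $K_{(X\setminus a)\cup b}$. Let $v\in K_Y$ as well. Counting the extensions of a cyclic order on $X\cup Y$, we get
$$\langle\Phi u,\Phi v\rangle=\frac{(n-1)!}{(|X\cup Y|-1)!}\,\langle\del_{X\setminus Y}\ins_{Y\setminus X}u,\,v\rangle .$$
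Expand by deleting one player at a time. Any term in which an insertion remains is orthogonal to $v$, and any term in which a deletion remains is zero. So the result vanishes unless $|X|=|Y|$. In that case the last inner product is $\sum_\beta\langle\beta u,v\rangle$, over the bijections $\beta:X\to Y$ that fix $X\cap Y$ pointwise. Thus, for $u\in K_{[j]}$,
\begin{equation}\label{eq:gram}
\Phi^*\Phi u=\sum_\beta m_{n,r(\beta)}\,\beta u,\qquad m_{n,r}=\frac{(n-1)!}{(j+r-1)!}.
\end{equation}
Here $\beta$ runs over the injections $[j]\to[n]$ such that each $\beta(i)$ equals $i$ or exceeds $j$, and $r(\beta)$ is the number of values exceeding $j$.

Let $\xi_\ell=\sum_{a<\ell}(a\,\ell)$ be the Jucys--Murphy elements. We claim that the sum in \eqref{eq:gram} equals $\prod_{\ell=j+1}^n(j+\xi_\ell)\,u$. This is clear for $n=j$. To pass from $n$ to $n+1$, apply $j+\xi_{n+1}$ to the sum, and find the coefficient of an injection $\beta$ with $r(\beta)=r$.
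\begin{itemize}
\item If $\beta$ avoids $n+1$, it is fixed by $n-j$ of the transpositions. Its coefficient becomes $(j+n-j)m_{n,r}$.
\item If $\beta(i)=n+1$, it arises from an injection whose value at $i$ was either $i$ or one of $n-j-r+1$ unused players greater than $j$. Its coefficient is $m_{n,r-1}+(n-j-r+1)m_{n,r}$.
\end{itemize}
Both equal $n\,m_{n,r}=m_{n+1,r}$, which proves the claim.

On Young's seminormal basis, which is adapted to $S_1\subset\dots\subset S_n$, the element $\xi_\ell$ acts by the content of the box containing $\ell$ \cite{Murphy}. Let $u$ lie in the $\mu$-part of $K_{[j]}$. Its $\lambda$-component is still $\mu$-isotypic for $S_j$, so $\Phi^*\Phi$ multiplies that component by $\gamma_{\lambda,\mu}$. Such components generate $\mathcal K_{\lambda,\mu}$ under $S_n$. Hence $\Phi^*\Phi=\gamma_{\lambda,\mu}$ on all of $\mathcal K_{\lambda,\mu}$.

The spaces $\mathcal K_{\lambda,\mu}$ are mutually orthogonal, and it follows that their images are too. The module $\mathcal K_\mu$ is induced from $\kappa_\mu$ copies of $S^\mu\otimes S^{(n-j)}$. So by Pieri's rule, $\mathcal K_{\lambda,\mu}$ is $S^\lambda\otimes\Q^{\kappa_\mu}$ when $\lambda/\mu$ is a horizontal strip, and zero otherwise. Finally, $\gamma_{\lambda,\mu}=0$ exactly when the strip has a box of content $-j$. Such a box lies in row $j+1$ or lower, which happens exactly when $\mu=(1^j)$ and $\lambda=(n-j,1^j)$ with $j<n$.
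\end{proof}

\subsection{Rules compatible with a changing table}

Let $M_1,M_2,\dots$ be rules with ballot sets $CO_1,CO_2,\dots$. By neutrality, they define a map $M_X$ on each $V_X$. Call the sequence \emph{hereditary} if, for all $a\in X$,
$$\del_aM_X=M_{X\setminus a}\del_a\qquad\text{and}\qquad M_X\ins_a=\ins_aM_{X\setminus a}.$$
The first condition says that when $a$ cancels, the new score of an order is the total of the old scores of its extensions. The second says that if each ballot is replaced by all its extensions, then each extension inherits the score of the order it extends.

\begin{cor}\label{cor:hereditary}
Hereditary sequences correspond bijectively to choices of a rational $\kappa_\mu\times\kappa_\mu$ matrix $\Lambda_\mu$ for each nonempty partition $\mu$. For every $n$ and every admissible $(\lambda,\mu)$, the rule $M_n$ acts on $W_{\lambda,\mu}$ as $1\otimes\Lambda_\mu$.
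\end{cor}
\begin{proof}
Once the $\mu$-part of $K_{[j]}$ is identified with $S^\mu\otimes\Q^{\kappa_\mu}$, the matrices amount to an $S_j$-endomorphism of each $K_{[j]}$. They define a map $\Lambda$ on $\mathcal K$. A hereditary sequence preserves each $K_X$ by the first condition, and so gives such a $\Lambda$. The second condition says $M_n\Phi=\Phi\Lambda$, which determines $M_n$.

Conversely, any $\Lambda$ preserves each $\mathcal K_{\lambda,\mu}$, and hence preserves $\ker\Phi$. So $M_n\Phi=\Phi\Lambda$ defines rules, and they commute with insertion. As $\Phi^*\Phi$ is scalar on each $\mathcal K_{\lambda,\mu}$, the rules built from $\Lambda^*$ are the $M_n^*$. These also commute with insertion, so the $M_n$ commute with deletion.
\end{proof}

As an application, let $\nu_k$ be the rule that awards one point for each set of $k$ players on which the ballot and the outcome induce the same cyclic order. The following is the cyclic counterpart of theorems on linear orders in \cite{RSW,DS,Laf}.

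\begin{cor}
Each of $\nu_1,\dots,\nu_n$ acts on each $W_{\lambda,\mu}$ as a nonnegative integer. In particular, these rules commute.
\end{cor}
\begin{proof}
We have $\nu_k=\sum_{|Q|=n-k}\ins_Q\del_Q$. This commutes with $S_n$ and with the $M_n$ of every hereditary sequence. By Corollary \ref{cor:hereditary}, those maps together generate $\bigoplus\operatorname{End}_\Q(W_{\lambda,\mu})$. So $\nu_k$ is a rational scalar on each summand. A rational eigenvalue of a positive semidefinite integer matrix is a nonnegative integer.
\end{proof}

\begin{example}
The rule $\nu_3$ is a natural analogue of Kemeny's rule, with triples in place of pairs. Let $\Phi_3$ be the restriction of $\Phi$ to $\mathcal K_{(1^3)}$. Then $\nu_3$ is $\Phi_3\Phi_3^*$ plus the matrix with every entry $\frac12\binom n3$. So for $n\geq3$, its effective space consists of the constants and $W_{(n-2,1,1),(1^3)}$, and it multiplies the latter by $4\cdot5\cdots n=n!/6$.
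\end{example}

\section{Further work}

All of our results concern neutral points-based rules, and several questions remain even there.
\begin{itemize}
\item We compute the $\kappa_\mu$ only by a recursion. Is there a simple class of tableaux that they count?
\item Theorem \ref{thm:golomb} gives a full rule with scores $0$ and $1$ whenever a suitable ruler exists. Is there a full rule with these scores for every $n\geq k^2-k+2$?
\item When $\kappa_\mu>1$, Theorem \ref{thm:decomp} does not split $W_{\lambda,\mu}$ into irreducibles. A finer splitting with meaning for voters would be of interest.
\item We have not considered the difficulty of finding a winner, which involves maximizing over $(n-1)!$ orders. For which weighting vectors can this be done efficiently?
\end{itemize}

\end{document}
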